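\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dr}{\mathcal{D}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}

\title{Privacy Noise Can Make the Tangent Mean Diverge:\\ A Sharp $1/16$-Pinching Threshold for Federated Learning\\ with Identical Agents and Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

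\begin{document}
\maketitle

\begin{abstract}
In the private Riemannian federated learning framework PriRFed, $s$ agents take $K$ noisy gradient steps of size $\alpha$, and the server merges their results by the tangent mean. The convergence results given for PriRFed require $K=1$ or $s=1$. We determine how far this restriction can be lifted when all agents use full gradients of the same smooth, $1$-Lipschitz, geodesically convex loss, on Hadamard manifolds of bounded geometry with curvature in $[-b^2,-a^2]$, $a>0$. The noise scale $\sigma$ is small, $sK$ is at most a small power of $1/\sigma$, and $\alpha$ obeys the usual smoothness bound and $\alpha\le K^{-1/2}$.

If $b\le4a$, then with high probability the average excess risk after $T$ rounds is $O(1/T)$, for $T$ up to nearly $1/\sigma$. If $b>4a$, the same holds when $\alpha K$ is below $4\log(1/\sigma)/(b-4a)$ by a fixed factor. For $\alpha K$ above this value by a fixed factor, we construct a four-dimensional example in which, from suitable starting points and with high probability, the global iterates escape to infinity at linear speed. That speed is asymptotically the worst possible.
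\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how much local training is safe when a server and $N$ agents privately solve
\begin{equation}\label{eq:prob}
\min_{x\in\M} f(x):=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where $\M$ is a Riemannian manifold and $f_i$ is the empirical risk of agent $i$. In the framework PriRFed of Huang, Huang, Jawanpuria and Mishra~\cite{HHJM24a}, each of $s$ selected agents starts from the global parameter $x$ and runs $K$ gradient steps. The steps are perturbed by Gaussian noise to obtain differential privacy (DP). The server lifts the uploaded points to the tangent space at $x$, averages them, and maps the average back to $\M$. This rule, the \emph{tangent mean}, is due to Li and Ma~\cite{LM22}.

Every convergence theorem in~\cite{HHJM24a} has either $K=1$ (Theorems~5.1--5.4 there) or $s=1$ (Theorems~5.5 and~5.6). Federated learning (FL) is normally run with $K>1$ and $s>1$. We examine this missing case for the most favorable data, namely $f_1=\dots=f_N=f$ with $f$ convex. The privacy noise is then the only source of disagreement among the agents. We show that it can be enough to reverse the direction of the algorithm, and we locate the point at which this begins.

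\subsection{Related work}

\paragraph{In Euclidean space.} For identical smooth convex losses, local stochastic gradient descent admits stepsizes of the order of the inverse smoothness constant, whatever the value of $K$. Additional local steps only contribute error terms that vanish with the noise~\cite{KMR20,WPS20}. Aggregation itself is harmless, since by Jensen's inequality the averaged model is at least as good as the worst upload.

\paragraph{On manifolds.} Li and Ma~\cite{LM22} also prove convergence only for one local step or one agent per round, and they point to the difficulty of the remaining case. They mention a damped tangent mean, which our results cover. Several later works change the aggregation. The methods of~\cite{ZHSJ24,PBG26} use projections onto compact submanifolds. The method of~\cite{HHJM24b} averages transported gradients; its fixed-stepsize guarantees assume that the iterates stay in a compact set and that the total step of a round is at most the inverse smoothness constant. These works do not decide whether the tangent mean can diverge. The lower bounds of~\cite{CB23,Cri26} concern the number of oracle calls and do not address aggregation.

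Two weaknesses of tangent-space averaging are known. First, the tangent mean is a unit gradient step for the Fr\'echet mean problem, and in negative curvature the admissible stepsize for that problem shrinks as the data spread out~\cite{ATV13}. Second, the exponential map amplifies errors in negative curvature~\cite{Zim20,SW26}; see~\cite{Lez20} for second-order bounds. In our setting the uploads are extremely close together. The inverse exponential map first contracts their differences, so the question is how much of this contraction survives averaging.

Our estimates compare twice the slowest expansion rate of the geodesic flow with the fastest one. This idea comes from the regularity theory of horospherical foliations~\cite{HP75,Has94}. Our example is a perturbation of one of Heintze's homogeneous spaces~\cite{Hei74}. We know of no earlier example in which the tangent mean diverges for identical convex losses, and of no earlier sharp threshold for the amount of local training.

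\subsection{Our work and main contributions}

We consider Hadamard manifolds of bounded geometry with sectional curvature in $[-b^2,-a^2]$, $a>0$. The agents share a $C^2$, $1$-Lipschitz, $L_g$-smooth convex loss that has a minimizer, and they use full gradients. The noise scale $\sigma$ is small and $sK\le\sigma^{-c}$ for a small $c>0$. For $b>4a$, the critical value of $\alpha K$ turns out to be
\[
\ell^*=\frac{4\log(1/\sigma)}{b-4a}.
\]
Our results are the following.
\begin{itemize}
\item Suppose that $b>4a$, $s\ge2$, and $\alpha K$ exceeds $\ell^*$ by a fixed factor. We construct a four-dimensional manifold and a loss with a unique minimizer for which, from suitable starting points and with high probability, the objective grows forever by about $(1-4a/b)(\alpha K-\ell^*)$ per round (Theorem~\ref{th:div}). Thus the hypothesis $K=1$ in~\cite[Theorem~5.1]{HHJM24a} cannot be dropped.
\item For $\alpha\le\min\{1/(2L_g),K^{-1/2}\}$, we prove the converse for every manifold and every loss in the class (Theorem~\ref{th:conv}). If $b\le4a$, or if $\alpha K$ is below $\ell^*$ by a fixed factor, then with high probability the average excess risk is $O(1/T)$ for $T$ up to nearly $1/\sigma$. Boundedness of the iterates is proved rather than assumed. Above $\ell^*$, no instance diverges asymptotically faster than our example over this horizon.
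\item Both results hold for the tangent mean damped by a factor $\beta\in(0,1]$, with $b-4a$ replaced by $\beta b-4a$. Hence no fixed damping prevents divergence on all pinched Hadamard manifolds.
\end{itemize}
The condition $b\le4a$ says that the curvature is $1/16$-pinched.

\subsection{Outline}
Section~\ref{sec:prel} collects the geometric facts that we use, and Section~\ref{sec:alg} specifies the algorithm. Section~\ref{sec:div} presents the example, and Section~\ref{sec:conv} gives the matching convergence result. Section~\ref{sec:concl} concludes. The main proofs are in Appendices~\ref{app:div} and~\ref{app:conv}.

\section{Preliminaries}\label{sec:prel}

The letter $C$ and the notation $O(\cdot)$ refer to positive constants that may change from line to line. They depend only on the manifold and on the fixed numbers $a,b,\beta,\kappa$ below. In particular they do not depend on $c,\sigma,s,K,\alpha,T$, on the loss, or on the points involved.

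\paragraph{Riemannian geometry.} A Hadamard manifold is complete, simply connected and nonpositively curved. Each $\Exp_x$ is then a diffeomorphism, and we write $\Log_x=\Exp_x^{-1}$. The closed ball of radius $r$ about $z$ is $B(z,r)$.

\begin{definition}
For $0<a\le b$, the class $\mathcal H(a,b)$ consists of the finite-dimensional Hadamard manifolds that have sectional curvature in $[-b^2,-a^2]$ and bounded geometry, meaning that each covariant derivative of the curvature tensor is bounded.
\end{definition}

We use the following standard facts about $\M\in\mathcal H(a,b)$.
\begin{enumerate}[(G1)]
\item The map $\Log_x$ is $1$-Lipschitz, and $\Exp_x$ is $C$-Lipschitz on the ball of radius $3$. A Jacobi field along a unit-speed geodesic with $J(0)=0$ satisfies $u\|J'(0)\|\le\|J(u)\|\le b^{-1}\sinh(bu)\|J'(0)\|$. These follow from Rauch's theorem.
\item The distance between two geodesics is a convex function of time. If unit-speed geodesics $\gamma,\tilde\gamma$ start at the same point and $\dist(\gamma(R),\tilde\gamma(R))\le2r\le2$, then
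\[
\dist(\gamma(u),\tilde\gamma(u))\le\min\{2r,\;Cre^{-a(R-u)}\},\qquad 0\le u\le R.
\]
This is the $\mathrm{CAT}(-a^2)$ inequality for an isosceles triangle~\cite{BH99}.
\item If a path of length at most $\ell$ joins $x$ to $z$, then every point of the segment $[x,z]$ is within $C\log(2+\ell)$ of the path. Moreover, for every $p$,
\[
2\dist(p,[x,z])\le\dist(p,x)+\dist(p,z)-\dist(x,z)+C.
\]
Both statements follow from Gromov hyperbolicity~\cite[Chapter~III.H.1]{BH99}.
\item In normal coordinates on balls of any fixed radius, the maps $(p,v)\mapsto\Exp_p v$, for bounded $v$, and $(p,q)\mapsto\Log_pq$ have first and second derivatives bounded independently of the center. This follows from the uniform bounds on the metric coefficients and their derivatives under bounded geometry~\cite{Eic91}.
\item For $v\in\mathrm T_x\M$ and $\rho=\dist(x,p)$, the inequality of Zhang and Sra~\cite{ZS16} and the bound $b\rho\coth(b\rho)\le1+b\rho$ give
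\[
\dist^2(\Exp_xv,p)\le\rho^2-2\langle v,\Log_xp\rangle+(1+b\rho)\|v\|^2 .
\]
\end{enumerate}

\paragraph{Function classes.} We work with the following losses.
\begin{assumption}\label{ass:loss}
All agents have the same loss $f$. It is of class $C^2$, attains its minimum at a point $x^*$, and satisfies $\|\grad f\|\le1$ and $0\preceq\Hess f\preceq L_g\,\mathrm{Id}$ on $\M$.
\end{assumption}
We write $\Delta(x)=f(x)-f(x^*)$ for the excess risk.

\paragraph{Differential privacy.} Let $\mathcal N_x(0,\sigma^2)$ be the centered Gaussian law on $\mathrm T_x\M$ with covariance $\sigma^2\mathrm{Id}$. For an agent with $n$ records and clipping threshold $1$, the noise scale that~\cite{HHJM24a}, following~\cite{HMJG22}, prescribes for an $(\epsilon,\delta)$-DP call of the local training is
\begin{equation}\label{eq:calib}
\sigma^2=C_{\mathrm{DP}}\frac{K\log(1/\delta)}{n^2\epsilon^2},
\end{equation}
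with a constant $C_{\mathrm{DP}}$. We state the theorems in terms of $\sigma$ and use~\eqref{eq:calib} only in Corollary~\ref{cor:dp}.

\section{Private federated learning with the tangent mean}\label{sec:alg}

Fix $\beta\in(0,1]$. In a round that starts at $x=x^{(t)}$, each agent $i=1,\dots,s$ sets $x_{i,0}=x$ and computes
\begin{equation}\label{eq:local}
x_{i,k+1}=\Exp_{x_{i,k}}\!\big(-\alpha(\grad f(x_{i,k})+\varepsilon_{i,k})\big),\qquad k=0,\dots,K-1,
\end{equation}
with fresh noise $\varepsilon_{i,k}\sim\mathcal N_{x_{i,k}}(0,\sigma^2)$. It uploads $z_i=x_{i,K}$. The server then sets $x^{(t+1)}=x^+$, where
\begin{equation}\label{eq:tm}
x^+=\Exp_x(\beta\bar v),\qquad \bar v=\frac1s\sum_{i=1}^s\Log_xz_i .
\end{equation}
For $\beta=1$ this is PriRFed with DP-RSGD, full batches and Option~1~\cite[Algorithms~1 and~2]{HHJM24a}. Clipping is inactive when the losses of the individual records are $1$-Lipschitz. Since the agents are identical, it does not matter which $s$ of them are selected.

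We use the abbreviations
\begin{equation}\label{eq:drift}
\ell=\alpha K,\qquad \Lambda=\log(1/\sigma),\qquad \Dr=\Big(\beta-\frac{4a}{b}\Big)\ell-\frac{4\Lambda}{b}.
\end{equation}
When $\beta b>4a$ we also put $\ell^*=4\Lambda/(\beta b-4a)$, so that $\Dr=(\beta-4a/b)(\ell-\ell^*)$. The small-noise regime is described by two constants $c,\sigma_0>0$, which each theorem supplies.

\begin{assumption}\label{ass:noise}
The parameters satisfy $0<\sigma\le\sigma_0$, $sK\le\sigma^{-c}$ and $0<\alpha\le1$.
\end{assumption}

Let $G(x)=\Exp_x(-\alpha\grad f(x))$ be the noiseless step. In this regime the uploads cluster around the noiseless endpoint.

\begin{lemma}\label{lem:cluster}
Let $\M\in\mathcal H(a,b)$ and $c\in(0,1/3)$. Suppose that $\|\grad f\|\le1$, that $G$ is $(1+C/K)$-Lipschitz, and that Assumption~\ref{ass:noise} holds with $\sigma_0$ small enough. Then, for every $x$, with probability at least $1-\sigma^3$ all uploads lie in $B(z,r)$, where
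\[
z=G^K(x),\qquad r=\sigma^{1-3c}.
\]
\end{lemma}
\begin{proof}
Let $d=\dim\M$. The probability that some $\|\varepsilon_{i,k}\|$ exceeds $\sigma^{1-c}$ is at most $\sigma^{-c}2^{d/2}\exp(-\sigma^{-2c}/4)\le\sigma^3$. Outside this event, (G1) gives $\dist(x_{i,k+1},G(x_{i,k}))\le C\sigma^{1-c}$. Therefore $\dist(z_i,z)\le CK(1+C/K)^K\sigma^{1-c}\le r$.
\end{proof}

\section{Divergence analysis}\label{sec:div}

The following theorem is our main example. Its proof is in Appendix~\ref{app:div}.

\begin{theorem}[Divergence, $K>1$, $s>1$]\label{th:div}
Let $a>0$, $\beta\in(0,1]$, $\beta b>4a$ and $\kappa\in(0,1)$. There exist a four-dimensional $\M\in\mathcal H(a,b)$, a coercive $C^\infty$ loss $f$ with a unique minimizer that satisfies Assumption~\ref{ass:loss}, and constants $c,\sigma_0>0$ with the following property.

Suppose that Assumption~\ref{ass:noise} holds, $s\ge2$ and $\ell\ge(1+\kappa)\ell^*$. Then there is a set of starting points, of infinite volume and containing a point at distance $2\ell$ from $x^*$, from each of which, with probability at least $1-\sigma^c$,
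\[
f(x^{(T)})\ge f(x^{(0)})+(1-\kappa)\,\Dr\,T\quad\text{and}\quad\|\grad f(x^{(T)})\|=1\qquad\text{for all }T\ge0 .
\]
\end{theorem}

The manifold and the loss do not depend on $\sigma,s,K,\alpha$, and the stepsize may be far below $1/L_g$. For $K=1$, $\beta=1$, $s=N$ and $\alpha\le1/L_g$, \cite[Theorem~5.1]{HHJM24a} bounds $\min_{t\le T}\E\|\grad f(x^{(t)})\|^2$ by a quantity that tends to $O(\sigma^2)$ as $T\to\infty$. In Theorem~\ref{th:div} the same minimum is at least $1-\sigma^c$ for every $T$. If $\beta=1$, $a/b$ is small and $\ell\gg\ell^*$, then in a typical round each agent lowers $f$ by almost $\ell$, while the server raises it by almost $\ell$.

The mechanism is as follows. Geodesics in the example separate at a rate close to $a$ in two slow directions, and at a rate close to $b$ in one fast direction. Seen from $x$, the uploads differ by angles of about $\sigma e^{-a\ell}$ in the slow directions. We design the metric so that the initial velocities that lead to the uploads lie very near a \emph{curved} quadric in $\mathrm T_x\M$. Their average misses the quadric by about $\sigma^2e^{-2a\ell}$ in the fast direction. This error reaches order one after a length $u=(2a\ell+2\Lambda)/b$. There the server's geodesic turns around, and it climbs for the rest of its length $\beta\ell$. The net change is $\beta\ell-2u=\Dr$.

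For this to repeat in every round, the quadric must be curved at every possible base point. The oscillating function~\eqref{eq:Psi} is chosen to guarantee this.

\section{Convergence analysis}\label{sec:conv}

We now show that the pinching constant, the critical length and the speed in Theorem~\ref{th:div} are all optimal. The proof is in Appendix~\ref{app:conv}.

\begin{theorem}[Convex, $K\ge1$, $s\ge1$]\label{th:conv}
Let $\M\in\mathcal H(a,b)$, $\beta\in(0,1]$ and $\kappa\in(0,1)$. There are $C,c,\sigma_0>0$ such that the following holds under Assumptions~\ref{ass:loss} and~\ref{ass:noise} whenever $\alpha\le\min\{1/(2L_g),K^{-1/2}\}$. Let $x^{(0)}$ be arbitrary and put $D_0=1+\dist(x^{(0)},x^*)$. With probability at least $1-\sigma^2$, for all $1\le T\le\sigma^{-1+\kappa}$:
\begin{enumerate}[(i)]
\item If $\beta b\le4a$, or if $\beta b>4a$ and $\ell\le(1-\kappa)\ell^*$, then $\dist(x^{(T)},x^*)\le CD_0$ and
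\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\Delta(x^{(t)})\le\frac CT\Big(D_0+\frac{D_0^2}{\min\{\ell,\Lambda\}}\Big).
\end{equation}
\item If $\beta b>4a$ and $\ell\ge(1+\kappa)\ell^*$, then $\Delta(x^{(T)})\le CD_0+(1+\kappa)\,\Dr\,T$.
\end{enumerate}
\end{theorem}

For $\ell\le\Lambda$, the second term in~\eqref{eq:rate} is $CD_0^2/(\alpha KT)$, which has the same dependence on $K$ as in Euclidean space. Real hyperbolic space has $a=b$, so part~(i) applies to it for every $K$ allowed by the assumptions.

The proof also shows that noise, several agents and the tangent mean are all needed for divergence. Take $\beta=1$ and stepsizes as in Theorem~\ref{th:conv}. If $\sigma=0$, the method is gradient descent. If $s=1$, or if~\eqref{eq:tm} is replaced by the Fr\'echet mean, then $x^+$ lies in the ball $B(z,r)$ of Lemma~\ref{lem:cluster}. Estimate~\eqref{eq:short} then holds in every round, and~\eqref{eq:rate} follows with no condition involving $\ell^*$.

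Under the privacy calibration, the threshold becomes a limit on $K$ in terms of the local sample size.

\begin{corollary}\label{cor:dp}
Let $\beta=1$, and fix $0<a\le b$, $s\ge2$, $\epsilon$, $\delta$ and $\lambda>0$. Take $K=\lceil\lambda^2\log^2n\rceil$, $\alpha=K^{-1/2}$ and $\sigma$ as in~\eqref{eq:calib}. The following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}[(i)]
\item If $(b-4a)\lambda<4$, then for each fixed $\M\in\mathcal H(a,b)$ and $f$ satisfying Assumption~\ref{ass:loss}, and each start within distance $O(\log n)$ of $x^*$, the average excess risk is $O(T^{-1}\log n)$ for all $T\le\sqrt n$. The implied constant may depend on $\lambda$.
\item If $(b-4a)\lambda>4$, then for some fixed such $\M$ and $f$, and a start at distance $2\sqrt K$ from $x^*$, we have $f(x^{(T)})\to\infty$ as $T\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $\Lambda=\log n-O(\log\log n)$ and $\ell/\Lambda\to\lambda$. For large $n$, Assumption~\ref{ass:noise} and $\alpha\le1/(2L_g)$ hold. Apply Theorems~\ref{th:conv} and~\ref{th:div} with a sufficiently small $\kappa<1/2$.
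\end{proof}

\section{Conclusion}\label{sec:concl}

For identical convex losses and small privacy noise, we found the worst-case limit on local training with the tangent mean in pinched negative curvature. Within our parameter range, $1/16$-pinching rules out divergence. Beyond it, the critical value of $\alpha K$ is $4\log(1/\sigma)/(b-4a)$, up to a factor arbitrarily close to one.

Our convergence theorem does not treat heterogeneous data, minibatches or stepsizes above $K^{-1/2}$, and we do not resolve the window $\ell=(1+o(1))\ell^*$. The divergent example is a specially constructed manifold. We make no claim of divergence on spheres or on the manifold of positive definite matrices.

\appendix

\section{Proofs for Section~\ref{sec:div}}\label{app:div}

In Sections~\ref{app:manifold} and~\ref{app:round}, the numbers $a>0$ and $b>4a$ are parameters of the construction. The resulting curvature may lie slightly outside $[-b^2,-a^2]$. We correct this in Section~\ref{app:proofdiv}.

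\subsection{The manifold and its geodesics}\label{app:manifold}

We use coordinates $(h,y,w)\in\R\times\R\times\R^2$ and call $h$ the height. Let $E_0,E_1,E_2$ be a Frobenius-orthonormal basis of the symmetric $2\times2$ matrices. Let $\chi$ be a smooth function that equals $1$ on $[-1,1]$ and is supported in $(-3/2,3/2)$. Define
\begin{equation}\label{eq:Psi}
\Psi(h,y)=\sum_{k\in\mathbb Z}\chi\Big(\frac{bh}{\log2}-k\Big)\sin(2^ky)\,E_{k\bmod3},\qquad S=\partial_h\Psi-2a\Psi .
\end{equation}
At each point at most three terms are nonzero, and for these $2^k$ is comparable to $e^{bh}$. Hence
\begin{equation}\label{eq:Psibd}
\|\partial_h^i\partial_y^j\Psi\|\le C_{ij}\,e^{jbh}\qquad(i,j\ge0).
\end{equation}
For a small $\eta>0$, let $\M$ be $\R^4$ with the metric
\begin{equation}\label{eq:metric}
\mathrm dh^2+e^{2bh}\mathrm dy^2+e^{2ah}\,\mathrm dw^{T}(I+\eta S)^{-1}\mathrm dw .
\end{equation}
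We always take $\eta$ so small that $\frac12I\preceq I+\eta S\preceq2I$ and $\eta\|\partial_hS\|\le a/2$.

\begin{lemma}\label{lem:manifold}
For small $\eta$, $\M$ is a Hadamard manifold of bounded geometry with curvature in $[-b^2-C'\eta,-a^2+C'\eta]$, where $C'$ is independent of $\eta$. Moreover, $\|e^{-bh}\partial_y\Psi\|_F\ge1/4$ everywhere.
\end{lemma}
\begin{proof}
For $\eta=0$ the metric is homogeneous, hence complete. The frame $\partial_h$, $e^{-bh}\partial_y$, $e^{-ah}\partial_{w_1}$, $e^{-ah}\partial_{w_2}$ is orthonormal and has constant structure coefficients. The curvature operator is diagonal on wedge products of frame vectors, and the corresponding sectional curvatures are $-b^2$, $-ab$ and $-a^2$. So all sectional curvatures lie in $[-b^2,-a^2]$.

For $\eta>0$ the Gram matrix of the same frame is $\mathrm{diag}(1,1,(I+\eta S)^{-1})$. The metric is therefore bi-Lipschitz to the unperturbed one, and complete. By~\eqref{eq:Psibd}, all iterated frame derivatives of $S$ are bounded. Koszul's formula then shows that the frame components of the curvature tensor change by at most a constant times $\eta$, and that those of each of its covariant derivatives are bounded.

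For the last claim, put $\tau=bh/\log2$, $k=\lfloor\tau\rfloor$ and $\phi=2^ky$. The cutoff equals $1$ for the indices $k$ and $k+1$, and it vanishes for all other indices in their residue classes modulo $3$. Thus two coordinates of $e^{-bh}\partial_y\Psi$ in the basis $(E_j)$ are $2^{k-\tau}\cos\phi$ and $2^{k+1-\tau}\cos2\phi$. At least one of $|\cos\phi|$ and $|\cos2\phi|$ is at least $1/2$, and $2^{k-\tau}\ge1/2$.
\end{proof}

Fix such an $\eta$, small enough that $\M\in\mathcal H(a/2,2b)$. Along a unit-speed geodesic $\gamma(u)$, define the momenta $p_y=\langle\gamma',\partial_y\rangle$ and $p_w=(\langle\gamma',\partial_{w_j}\rangle)_{j=1,2}$. Hamilton's equations say that $p_w$ is constant and that
\begin{align}
y'&=e^{-2bh}p_y,\qquad w'=e^{-2ah}(I+\eta S)p_w,\qquad p_y'=-\tfrac\eta2e^{-2ah}\,p_w^T(\partial_yS)p_w,\label{eq:ham}\\
h''&=be^{-2bh}p_y^2+e^{-2ah}\,p_w^T\big(a(I+\eta S)-\tfrac\eta2\partial_hS\big)p_w.\notag
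\end{align}
The unit-speed condition is
\begin{equation}\label{eq:energy}
1-h'^2=e^{-2bh}p_y^2+e^{-2ah}\,p_w^T(I+\eta S)p_w .
\end{equation}
Our choice of $\eta$ therefore gives
\begin{equation}\label{eq:hconv}
\tfrac a2(1-h'^2)\le h''\le b,\qquad\text{and hence}\qquad\int(1-|h'|)\,\mathrm du\le\int(1-h'^2)\,\mathrm du\le\frac4a
\end{equation}
over any interval. In particular $h$ is convex, with $\grad h=\partial_h$ of norm one and $\Hess h\preceq b\,\mathrm{Id}$.

Suppose that a geodesic segment of length $L$ starts at height $h_0$ and has minimal height $h_0-U$. By convexity, the total variation of $h$ along it is $2U+h(L)-h_0$. So~\eqref{eq:hconv} implies
\begin{equation}\label{eq:return}
h(L)-h_0\ge L-2U-4/a .
\end{equation}

For a point $x$ of height $h_0$, define linear maps on $\mathrm T_x\M$ and a quadratic form on $\R^2$ by
\[
\theta(v)=e^{-bh_0}\langle v,\partial_y\rangle,\qquad
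\xi(v)=e^{-ah_0}\big(\langle v,\partial_{w_j}\rangle\big)_{j=1,2},\qquad
q_x(\xi)=\tfrac\eta2\,\xi^T(e^{-bh}\partial_y\Psi)(x)\,\xi .
\]
By Lemma~\ref{lem:manifold} and~\eqref{eq:Psibd}, $1/C\le\|q_x\|\le C$ for all $x$. The next lemma says that a geodesic can descend far only if its initial velocity is near the quadric $\theta=q_x(\xi)$.

\begin{lemma}\label{lem:quadric}
Let $v\in\mathrm T_x\M$ be a unit vector whose geodesic reaches the height $h_0-U$, with $U>0$, at a positive time. Then
\[
|\theta(v)-q_x(\xi(v))|\le C\big(e^{-bU}+|\xi(v)|^4\big).
\]
\end{lemma}
\begin{proof}
Let $u_1$ be the first time at which this height is reached. By convexity, $h'\le0$ on $[0,u_1]$. Write $\xi=\xi(v)$ and put
\[
F(h,y)=\tfrac\eta2e^{-2ah}\,p_w^T(\partial_y\Psi)p_w,\qquad P=p_y-F,\qquad \mu=e^{-ah}|p_w|=|\xi|e^{a(h_0-h)} .
\]
Then $e^{-bh_0}P(0)=\theta(v)-q_x(\xi)$. Since $e^{-2ah}S=\partial_h(e^{-2ah}\Psi)$, equation~\eqref{eq:ham} gives $p_y'=-\partial_hF$. Consequently
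\[
P'=-(1+h')\,\partial_hF-e^{-2bh}p_y\,\partial_yF .
\]
By~\eqref{eq:Psibd}, $|F|+|\partial_hF|\le C\mu^2e^{bh}$ and $|\partial_yF|\le C\mu^2e^{2bh}$. By~\eqref{eq:energy}, $|p_y|\le e^{bh}$ and $\mu^2\le2(1-h'^2)$. On $[0,u_1]$ we also have
\[
0\le1+h'\le1-h'^2\le e^{-bh}|p_y|+2\mu^2 .
\]
Combining these bounds,
\[
|P'|\le C\mu^2\big(|p_y|+\mu^2e^{bh}\big)\le C\mu^2|P|+C\mu^4e^{bh}.
\]
By~\eqref{eq:hconv}, $\int\mu^2\,\mathrm du\le8/a$. Gronwall's inequality, applied backward from $u_1$, gives
\[
|P(0)|\le C|P(u_1)|+C\int_0^{u_1}\mu^4e^{bh}\,\mathrm du .
\]
Here $|P(u_1)|\le Ce^{b(h_0-U)}$. The integrand equals $e^{bh_0}|\xi|^4e^{-(b-4a)(h_0-h)}$, and $h_0-h(u)\ge u-4/a$ on $[0,u_1]$ by~\eqref{eq:hconv}. Since $b>4a$, the integral is at most $Ce^{bh_0}|\xi|^4$.
\end{proof}

\subsection{One round of aggregation}\label{app:round}

For $x=(h_0,y_0,w_0)$ and $\ell\ge2$, let $z=(h_0-\ell,y_0,w_0)$. For a point $p$, let $X(p)=e^{ah(z)}(w(p)-w_0)\in\R^2$ be its rescaled slow coordinate.

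\begin{lemma}\label{lem:det}
There is a quadratic form $Q$ on $\R^2$, depending only on $x$ and $\ell$, with $1/C\le\|Q\|\le C$ and the following property. Let $z_1,\dots,z_s\in B(z,r)$ with $r\le1$, and put
\[
X_i=X(z_i),\qquad \bar X=\frac1s\sum_iX_i,\qquad \Xi=\frac1s\sum_iQ(X_i)-Q(\bar X),\qquad \omega=r^3+e^{-(b-2a)\ell}.
\]
If $|\Xi|\ge C_1\omega$ for a sufficiently large constant $C_1$, then the point~\eqref{eq:tm} satisfies
\[
h(x^+)-h(x)\ge\Big(\beta-\frac{4a}b\Big)\ell-\frac2b\log\frac1{|\Xi|}-C .
\]
\end{lemma}
\begin{proof}
Write $\Log_xz_i=L_iv_i$ with $\|v_i\|=1$, so that $|L_i-\ell|\le r$. Let $\gamma_i$ be the geodesic with initial velocity $v_i$. Let $\gamma_0$ be the vertical geodesic from $x$ to $z$, and set $L_0=\ell$. Integrating the equation for $w'$ in~\eqref{eq:ham} gives
\[
X_i=B_i\,e^{a\ell}\xi(v_i),\qquad B_i=\int_0^{L_i}\big[e^{-2a(h-h(z))}(I+\eta S)\big](\gamma_i(u))\,\mathrm du .
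\]
By (G2), $\dist(\gamma_i(u),\gamma_0(u))\le2r$ on $[0,\ell]$. The functions $h$ and $S$ are Lipschitz, and the exponential weight along $\gamma_0$ is $e^{-2a(\ell-u)}$. Hence all the symmetric matrices $B_i$, including $B_0$, have eigenvalues in $[1/C,C]$, and $\|B_i-B_0\|\le Cr$. Since $|X_i|\le Cr$,
\begin{equation}\label{eq:xi}
e^{a\ell}\xi(v_i)=B_0^{-1}X_i+O(r^2).
\end{equation}
Define $Q(X)=q_x(B_0^{-1}X)$, which has the stated norm bounds. Each $\gamma_i$ reaches the height $h_0-(\ell-1)$. Lemma~\ref{lem:quadric} and~\eqref{eq:xi} therefore give
\begin{equation}\label{eq:theta}
e^{2a\ell}\theta(v_i)=Q(X_i)+O(\omega).
\end{equation}

By (G1), $\|\bar v-\Log_xz\|\le r$, so $|\|\bar v\|-\ell|\le r$. The unit vector $v=\bar v/\|\bar v\|$ thus has the form $\frac1s\sum_i(1+O(r))v_i$. As $\xi$ and $\theta$ are linear, \eqref{eq:xi} and~\eqref{eq:theta} yield
\[
e^{a\ell}\xi(v)=B_0^{-1}\bar X+O(r^2),\qquad e^{2a\ell}\theta(v)=\frac1s\sum_iQ(X_i)+O(\omega).
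\]
It follows that $e^{2a\ell}\big(\theta(v)-q_x(\xi(v))\big)=\Xi+O(\omega)$ and $e^{2a\ell}|\xi(v)|^4=O(\omega)$.

Let $h_0-U$ be the minimal height on $[x,x^+]$. If $U>0$ and $C_1$ is large, Lemma~\ref{lem:quadric} gives $|\Xi|e^{-2a\ell}\le Ce^{-bU}$. This also holds when $U=0$, because $|\Xi|\le C$. Thus
\[
U\le\frac{2a\ell+\log(1/|\Xi|)}b+C .
\]
Insert this bound into~\eqref{eq:return} with $L=\beta\|\bar v\|\ge\beta\ell-1$.
\end{proof}

We next show that the privacy noise makes $|\Xi|$ large enough, from any base point.

\begin{lemma}\label{lem:oneround}
Run one round~\eqref{eq:local}--\eqref{eq:tm} with the loss $h$ from any $x\in\M$. Let $s\ge2$, $\Dr>0$ and $0<c\le1/50$, and let Assumption~\ref{ass:noise} hold with $\sigma_0$ small enough. Then, with probability at least $1-\sigma^{2c}$,
\[
h(x^+)-h(x)\ge\Dr-64c\Lambda/b-C .
\]
\end{lemma}
\begin{proof}
From $\Dr>0$ we get $(b-2a)\ell>4\Lambda$. In particular $\ell\ge2$ and $\alpha=\ell/K\ge\sigma^c$. The noiseless step is $G(h,y,w)=(h-\alpha,y,w)$. It is the time-$\alpha$ gradient flow of the convex function $h$, so it is $1$-Lipschitz. By Lemma~\ref{lem:cluster}, all uploads lie in $B(z,r)$, with $r=\sigma^{1-3c}$, except with probability $\sigma^3$.

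Put $\vartheta=\sigma^{2+32c}$, and condition on all noise except $\varepsilon_{1,K-1}$. By (G1), exponential maps do not decrease volume. The conditional density of $z_1$ with respect to Riemannian volume is therefore at most $(\alpha\sigma)^{-4}\le\sigma^{-4-4c}$. In the coordinates $(h-h(z),\,e^{bh(z)}(y-y_0),\,X)$, the ball $B(z,r)$ lies in a Euclidean ball of radius $Cr$, and on it the volume form is at most $C$ times Lebesgue measure.

As a function of $X_1$, the quantity $\Xi$ is a quadratic polynomial with leading part $\frac{s-1}{s^2}Q(X_1)$. Choose an eigenvector of $Q$ whose eigenvalue has the largest modulus. On every line in that direction, $\Xi$ is a univariate quadratic whose leading coefficient has modulus at least $1/(Cs)$. Such a line meets $\{|\Xi|\le\vartheta\}$ in a set of length at most $C\sqrt{s\vartheta}$. By Fubini's theorem,
\[
\mathrm P\{z_1\in B(z,r),\ |\Xi|\le\vartheta\}\le C\sigma^{-4-4c}r^3\sqrt{s\vartheta}\le C\sigma^{5c/2}.
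\]
So, with probability at least $1-\sigma^{2c}$, all uploads lie in $B(z,r)$ and $|\Xi|>\vartheta$. Finally, $\omega\le\sigma^{3-9c}+\sigma^4$ and $2+32c<3-9c$, so $\vartheta\ge C_1\omega$ for small $\sigma$. Lemma~\ref{lem:det} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:div}}\label{app:proofdiv}

\begin{proof}
\emph{Choice of the manifold.} Let $a,b$ now be the numbers in the theorem. If $\ell\ge(1+\kappa)\ell^*$, then
\begin{equation}\label{eq:compar}
\Dr\ge\frac{\kappa}{1+\kappa}\Big(\beta-\frac{4a}b\Big)\ell\qquad\text{and}\qquad\Dr\ge\frac{4\kappa\Lambda}b .
\end{equation}
We can therefore fix $a_1>a$ and $b_1<b$ so close to $a$ and $b$ that $\beta b_1>4a_1$ and, throughout this range of $\ell$ and $\Lambda$,
\[
\Dr_1:=(\beta-4a_1/b_1)\ell-4\Lambda/b_1\ge(1-\kappa/2)\Dr .
\]
Take the metric~\eqref{eq:metric} with parameters $a_1,b_1$. By Lemma~\ref{lem:manifold}, $\M\in\mathcal H(a,b)$ for small $\eta$.

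\emph{Choice of the loss.} Let $x^*$ be the origin and put $\psi=1+\frac12\sqrt{1+\dist^2(\cdot,x^*)}$. The function $\psi$ is smooth, convex and $\frac12$-Lipschitz, and its Hessian is bounded by Hessian comparison. Let $\varphi$ be a smooth convex function with $\varphi(u)=|u|$ for $|u|\ge1$, and define
\[
f=\tfrac12\big(h+\psi+\varphi(h-\psi)\big).
\]
As a function of $(h,\psi)$, this expression is convex and has bounded second derivatives. Its two partial derivatives are nonnegative and sum to one. Together with~\eqref{eq:hconv}, this shows that $f$ is convex and $1$-Lipschitz with bounded Hessian. Also $f\ge\psi$ and $f(x^*)=\psi(x^*)=3/2$. Hence $f$ is coercive and $x^*$ is its unique minimizer.

If $h\ge0$ and $|(y,w)|\le2$, then descending to height $0$ and moving horizontally to the origin gives $\dist(\cdot,x^*)\le h+3$. So $\psi\le3+h/2$ at such points. Therefore $f=h$ in a neighborhood of
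\[
\mathcal U=\{h\ge9,\ |(y,w)|\le2\}.
\]
We start from any point of $\{h\ge2\ell,\ |(y,w)|\le1\}$. This set has infinite volume and contains $(2\ell,0,0)$, which is at distance $2\ell$ from $x^*$.

\emph{Linear growth.} First run the algorithm with the loss $h$ in place of $f$. Let round $t\ge1$ lead from $x^{(t-1)}$ to $x^{(t)}$, and let $\E_{t-1}$ denote expectation given the earlier rounds. Let $Z_t$ be the sum of the norms of all noise vectors of round $t$. Then $\E_{t-1}Z_t^2\le4\sigma^{2-2c}$. All local iterates of the round, and $x^{(t)}$ itself, lie within $\ell+Z_t$ of $x^{(t-1)}$.

Let $g=\Dr_1-64c\Lambda/b_1-C\le\ell$ be the gain in Lemma~\ref{lem:oneround}. Define the normalized shortfall
\[
A_t=\ell^{-1}\max\big\{0,\;g-h(x^{(t)})+h(x^{(t-1)})\big\}.
\]
It vanishes with conditional probability at least $1-\sigma^{2c}$, and it is always at most $2+Z_t$. Thus $\E_{t-1}A_t^2\le16\sigma^{2c}$ and $\E_{t-1}A_t\le4\sigma^c$. The martingale
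\[
M_T=\sum_{t=1}^T\frac{A_t-\E_{t-1}A_t}{t}
\]
satisfies $\E M_T^2\le32\sigma^{2c}$. By the maximal inequality, $\sup_T|M_T|\le\sigma^{c/4}$ except with probability $32\sigma^{3c/2}$. Summation by parts gives
\[
\sum_{t\le T}(A_t-\E_{t-1}A_t)=TM_T-\sum_{t<T}M_t .
\]
On the good event we therefore have $\sum_{t\le T}A_t\le6\sigma^{c/4}T$ for all $T$. By~\eqref{eq:compar}, we may choose first $c$ and then $\sigma_0$ so small that $g-6\sigma^{c/4}\ell\ge(1-\kappa)\Dr\ge2$. Then
\begin{equation}\label{eq:growth}
h(x^{(T)})\ge h(x^{(0)})+(1-\kappa)\Dr\,T\qquad\text{for all }T\ge0.
\end{equation}
By Chebyshev's inequality, $Z_t\le t$ for all $t\ge1$ except with probability $8\sigma^{2-2c}$. The two failure probabilities sum to at most $\sigma^c$ when $\sigma_0$ is small.

\emph{The two runs agree.} Assume that both good events hold. Round $t$ takes place in the ball $B(x^{(t-1)},\ell+t)$, on which $h\ge\ell+t-2$ by~\eqref{eq:growth}. By~\eqref{eq:metric}, the coordinates $(y,w)$ on this ball differ from those of its center by at most $\sqrt2(\ell+t)e^{-a_1(\ell+t-2)}$. Since $\ell\ge\ell^*$ is large for small $\sigma_0$, these quantities sum to at most $1$, and $\ell-1\ge9$. All local and global iterates therefore stay in $\mathcal U$, where $f=h$ and $\grad f=\grad h$. Driven by the same noise, the runs for $f$ and for $h$ coincide. The theorem now follows from~\eqref{eq:growth}.
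\end{proof}

\section{Proofs for Section~\ref{sec:conv}}\label{app:conv}

We may assume that $b>2a$. Indeed, if $b\le2a$, we replace $b$ by $3a$, which preserves both $\M\in\mathcal H(a,b)$ and $\beta b\le4a$.

\subsection{How long the server's geodesic stays on course}

\begin{lemma}\label{lem:track}
There is a constant $c_0\in(0,1)$ with the following property. Let $R=\dist(x,z)\ge2$ and $z_1,\dots,z_s\in B(z,r)$ with $r\le1$. Let $\gamma$ and $\bar\gamma$ be the unit-speed geodesics from $x$ in the directions $\Log_xz$ and $\bar v$, and put $H(u)=r^2e^{bu-2aR}$. Then
\[
\dist(\bar\gamma(u),\gamma(u))\le2r+CH(u)\qquad\text{whenever }0\le u\le R\text{ and }H(u)\le c_0 .
\]
\end{lemma}
\begin{proof}
By (G1), $|\|\bar v\|-R|\le r$, so $\bar v\ne0$. Write $\Log_xz_i=L_iv_i$ with $\|v_i\|=1$. Let $\gamma_i$ be the corresponding unit-speed geodesics, and put $\pi_i=L_i/\sum_jL_j$. By (G2) and (G1),
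\begin{equation}\label{eq:slow}
\dist(\gamma_i(u),\gamma(u))\le\min\{2r,Cre^{-a(R-u)}\}\quad(0\le u\le R),\qquad\|v_i-\gamma'(0)\|\le Cre^{-aR}.
\end{equation}
The vector $\tilde v=\sum_i\pi_iv_i$ is a positive multiple of $\bar v$. Hence
\begin{equation}\label{eq:unit}
\|\bar\gamma'(0)-\tilde v\|=1-\|\tilde v\|\le1-\langle\tilde v,\gamma'(0)\rangle=\tfrac12\sum_i\pi_i\|v_i-\gamma'(0)\|^2\le Cr^2e^{-2aR}.
\end{equation}

Let $m=\lfloor R\rfloor$ and $u_j=jR/m$ for $0\le j\le m$, so that the spacing lies in $[1,2]$. For a geodesic $\nu$ starting at $x$, put $Y_j[\nu]=\Log_{\gamma(u_j)}\nu(u_j)$. Since
\[
\nu(u_{j+1})=\Exp_{\nu(u_j)}\big(-\Log_{\nu(u_j)}\nu(u_{j-1})\big),
\]
there are maps $\Phi_j$, independent of $\nu$ and vanishing at the origin, such that
\[
Y_1=\Phi_0(\nu'(0)-\gamma'(0)),\qquad Y_{j+1}=\Phi_j(Y_j,Y_{j-1})\quad(j\ge1).
\]
By (G4), their first and second derivatives are bounded by $C$ where the arguments have norm at most $3$. The linearized recursion is the one satisfied by the values of Jacobi fields along $\gamma$. By (G1), a Jacobi field that vanishes at $u_{j-1}$ has $\|J(u_k)\|\le Ce^{b(u_k-u_j)}\|J(u_j)\|$ for $k\ge j$.

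Set $W_j=Y_j[\bar\gamma]-\sum_i\pi_iY_j[\gamma_i]$. Then $W_0=0$. Taylor's formula with~\eqref{eq:slow} and~\eqref{eq:unit} gives $\|W_1\|\le Cr^2e^{-2aR}$. As long as $\|W_j\|,\|W_{j-1}\|\le1$, it also gives
\[
W_{j+1}=\mathrm D\Phi_j(0)[W_j,W_{j-1}]+O\big(r^2e^{-2a(R-u_j)}+\|W_j\|^2+\|W_{j-1}\|^2\big).
\]
By superposition, if $\|W_j\|\le1$ for all $j<k$, then
\begin{equation}\label{eq:duhamel}
\|W_k\|\le C\sum_{j<k}e^{b(u_k-u_j)}\big(r^2e^{-2a(R-u_j)}+\|W_j\|^2\big).
\end{equation}
Write $H_j=H(u_j)$. The first terms in this sum add up to $H_k\sum_{j<k}e^{-(b-2a)u_j}\le CH_k$. If $\|W_j\|\le AH_j$ for all $j<k$, the second terms add up to at most $A^2H_k\sum_{j<k}H_j\le CA^2H_k^2$. So~\eqref{eq:duhamel} gives $\|W_k\|\le C_2(H_k+A^2H_k^2)$, with $C_2\ge1$ independent of $A$.

Take $A=2C_2$. By induction, $\|W_k\|\le AH_k\le1$ for all $k\le m$ with $H_k\le A^{-2}$. For these $k$ we obtain $\dist(\bar\gamma(u_k),\gamma(u_k))\le2r+AH_k$. By (G2), the distance between the two geodesics is nondecreasing in $u$. Rounding $u$ up to the next grid point proves the lemma with $c_0=A^{-2}e^{-2b}$.
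\end{proof}

\subsection{The noiseless local training}

We use the potential
\[
V(x)=\dist(x,x^*)+b\alpha\Delta(x).
\]
It is convex and $(1+b)$-Lipschitz, and $\Delta\le\dist(\cdot,x^*)\le V$. Its second term pays for the curvature error in (G5) by the decrease of $f$. Related arguments appear in~\cite{ZS16,MRP24}.

\begin{lemma}\label{lem:gd}
Let Assumption~\ref{ass:loss} hold and $\alpha\le\min\{1/(2L_g),K^{-1/2}\}$. Then $G$ is $(1+C/K)$-Lipschitz. For $z=G^K(x)$ and $R=\dist(x,z)$, we have $R\le\ell$, $V(z)\le V(x)$, and
\begin{align}
\ell\,\Delta(z)&\le2V(x)\,\big(V(x)-V(z)\big),\label{eq:gd1}\\
\dist(z,x^*)&\le\dist(x,x^*)-R+C\log(2+\ell).\label{eq:gd2}
\end{align}
\end{lemma}
\begin{proof}
We have $\mathrm DG(x)[v]=J(1)$, where $J$ is the Jacobi field along $u\mapsto\Exp_x(-u\alpha\grad f(x))$ with $J(0)=v$ and $J'(0)=-\alpha\Hess f(x)[v]$. It satisfies $\|J''\|\le b^2\alpha^2\|J\|$. In a parallel frame, therefore, $J(1)=(\mathrm{Id}-\alpha\Hess f(x))v+O(\alpha^2\|v\|)$. Since $\|\mathrm{Id}-\alpha\Hess f\|\le1$ and $\alpha^2\le1/K$, the Lipschitz bound follows. Each step has length at most $\alpha$, so $R\le\ell$.

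Let $\rho_k$, $\Delta_k$ and $g_k$ be the distance to $x^*$, the excess risk and the gradient norm at $G^k(x)$. Smoothness gives $g_k^2\le2L_g\Delta_k$ and $\Delta_{k+1}\le\Delta_k-\alpha g_k^2/2$. By (G5) and convexity,
\[
\rho_{k+1}^2\le\rho_k^2-2\alpha\Delta_k+(1+b\rho_k)\alpha^2g_k^2\le\rho_k^2-\alpha\Delta_k+b\rho_k\alpha^2g_k^2 .
\]
If $\rho_k=0$, the sequence is constant from then on. Otherwise, $2\rho_k\rho_{k+1}\le\rho_k^2+\rho_{k+1}^2$ yields
\begin{equation}\label{eq:rho}
\rho_{k+1}\le\rho_k-\frac{\alpha\Delta_k}{2\rho_k}+\frac{b\alpha^2g_k^2}2 .
\end{equation}
Thus step $k$ decreases $V$ by at least $\alpha\Delta_k/(2\rho_k)$. Since $\rho_k\le V(G^k(x))\le V(x)$ and $\Delta_k\ge\Delta(z)$, summing over $k$ proves~\eqref{eq:gd1}.

By~\eqref{eq:rho} and $\alpha^2K\le1$, we have $\rho_k\ge\rho_K-b/2$ for all $k\le K$. The broken geodesic through the iterates has length at most $\ell$, and it stays at distance at least $\rho_K-b/2-1$ from $x^*$. The two statements in (G3) now give
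\[
2\rho_K-C\log(2+\ell)\le2\dist(x^*,[x,z])\le\rho_0+\rho_K-R+C,
\]
which proves~\eqref{eq:gd2}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:conv}}

\begin{proof}
Take $c\le\kappa/6$ and $r=\sigma^{1-3c}$, so that $rT\le1$ for all $T\le\sigma^{-1+\kappa}$. By Lemmas~\ref{lem:cluster} and~\ref{lem:gd} and a union bound, with probability at least $1-\sigma^2$ the uploads of each of these rounds lie within $r$ of that round's noiseless endpoint. We work on this event.

Consider one round, with start $x$, noiseless endpoint $z$ and $R=\dist(x,z)$. Let $\gamma$ be the unit-speed geodesic from $x$ to $z$. Call the round \emph{short} if $re^{(b-2a)R}\le1$, and \emph{long} otherwise.

\emph{Short rounds.} We claim that $\dist(x^+,\gamma(\beta R))\le Cr$. If $R<2$, this follows from (G1) and $\|\bar v-\Log_xz\|\le r$. If $R\ge2$, then $x^+$ is within $r$ of $\bar\gamma(\beta R)$, and $H(\beta R)\le H(R)\le r\le c_0$, so Lemma~\ref{lem:track} applies. Since $V$ and $\Delta$ are convex and Lipschitz, we obtain
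\begin{equation}\label{eq:short}
V(x^+)\le V(x)-\beta\big(V(x)-V(z)\big)+Cr,\qquad\Delta(x^+)\le(1-\beta)\Delta(x)+\beta\Delta(z)+Cr .
\end{equation}

\emph{Long rounds.} Here $R>\log(1/r)/b\ge\Lambda/(2b)\ge2$. Put
\[
u^*=\min\Big\{\beta R,\ \frac{2aR+\log(c_0/r^2)}b\Big\}\in[0,R].
\]
Then $H(u^*)\le c_0$, so $\dist(\bar\gamma(u^*),\gamma(u^*))\le C$ by Lemma~\ref{lem:track}. Apply the triangle inequality along $x^+,\bar\gamma(u^*),\gamma(u^*),z,x^*$, and then~\eqref{eq:gd2}:
\begin{align*}
\dist(x^+,x^*)&\le(\beta R-u^*+1)+C+(R-u^*)+\dist(z,x^*)\\
&\le\dist(x,x^*)+\beta R-2u^*+C\log(2+\ell).
\end{align*}
The second term of $V$ changes by at most $b\alpha\dist(x,x^+)\le b\alpha(\ell+1)\le2b$. Also $\log(2+\ell)\le\log3+c\Lambda$ and $\log(1/r)=(1-3c)\Lambda$. Hence
\begin{equation}\label{eq:long}
V(x^+)-V(x)\le\max\Big\{-\beta R,\ \Big(\beta-\frac{4a}b\Big)R-\frac{4\Lambda}b\Big\}+C(1+c\Lambda),
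\end{equation}
where $C$ does not depend on $c$.

\emph{Part (i).} We have $\Lambda/(2b)\le R\le\ell$ in a long round. Under either hypothesis, the maximum in~\eqref{eq:long} is therefore at most $-\min\{\beta/2,4\kappa\}\Lambda/b$. Choosing first $c$ and then $\sigma_0$ small, we find that each long round decreases $V$ by at least $\Lambda/C$. Each short round increases $V$ by at most $Cr$. Since $V(x^{(0)})\le(1+b)D_0$ and $rT\le1$, it follows that $V(x^{(t)})\le CD_0$ for all $t\le T$. This proves the bound on the distance.

Let $z^{(t)}=G^K(x^{(t)})$, and let $T_{\mathrm{long}}$ be the number of long rounds among $t=0,\dots,T-1$. Summing the changes of $V\ge0$ gives
\[
\frac\Lambda C\,T_{\mathrm{long}}+\beta\sum_{t\ \mathrm{short}}\big(V(x^{(t)})-V(z^{(t)})\big)\le CD_0 .
\]
All terms on the left are nonnegative. With~\eqref{eq:gd1}, we get
\[
T_{\mathrm{long}}\le\frac{CD_0}\Lambda,\qquad\sum_{t\ \mathrm{short}}\Delta(z^{(t)})\le\frac{CD_0^2}\ell .
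\]
By~\eqref{eq:short} and the bound $\Delta(x^{(t+1)})\le CD_0$,
\[
\beta\Delta(x^{(t)})\le\Delta(x^{(t)})-\Delta(x^{(t+1)})+
\begin{cases}\beta\Delta(z^{(t)})+Cr&\text{in a short round},\\ CD_0&\text{in a long round}.\end{cases}
\]
Summing over $t<T$ gives $\beta\sum_{t<T}\Delta(x^{(t)})\le C(D_0+D_0^2/\ell+D_0^2/\Lambda)$, which proves~\eqref{eq:rate}.

\emph{Part (ii).} Since $R\le\ell$ and $\Dr>0$, estimates~\eqref{eq:short} and~\eqref{eq:long} show that every round increases $V$ by at most $\Dr+C(1+c\Lambda)$. By~\eqref{eq:compar}, this is at most $(1+\kappa)\Dr$ for small $c$ and $\sigma_0$. Therefore $\Delta(x^{(T)})\le V(x^{(T)})\le(1+b)D_0+(1+\kappa)\Dr\,T$.
\end{proof}

\end{document}
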